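# The Optimal Slope of Inner Functions in Approximate Kolmogorov Superpositions with Bounded Outer Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider approximate Kolmogorov superpositions on $[0,1]^d$ whose inner functions increase from $0$ to $1$ and whose outer functions have sup norms summing to $O(B)$, $B\ge1$. Suppose that the Hölder ball $\mathcal H^s$, $0<s<(d-1)/2$, is to be approximated with accuracy $\varepsilon$, and that $\kappa_*=B^2\varepsilon^{(d-1)/s-2}\le1$. We prove that the best attainable lower bound on the slopes of the inner functions is $\kappa_*$, up to constants and a factor $\log(1/\varepsilon)$. The obstruction holds for any number of terms and any weights, even if the inner functions are fitted to the target. The logarithm disappears if the inner functions and weights are independent of the target and there are at most $\exp(\varepsilon^{-1/s})$ terms. A construction with $C^2$ inner functions and $O(B^2\varepsilon^{-2})$ terms attains slope of order $\kappa_*$. In particular, for $\alpha<(d-1)/2$ and bounded sum of outer norms, the slope $N^{1-d}$ in the construction of Song, Cheng, Toscano and Wang with accuracy $N^{-\alpha}$ can be raised by the factor $N^{2\alpha}$, and by no higher power of $N$.

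## 1. Introduction

Let $d\ge2$ and $\Omega=[0,1]^d$. Kolmogorov [12] proved that every continuous function on $\Omega$ can be written, with $N=2d+1$, as a *superposition*
$$
F(\boldsymbol x)=\sum_{q=1}^N g_q\circ\Psi_q(\boldsymbol x),\qquad \Psi_q(\boldsymbol x)=\sum_{p=1}^d\lambda_{p,q}\,\psi_{p,q}(x_p).\tag{1.1}
$$
Throughout this paper, the *inner functions* $\psi_{p,q}$ are continuous nondecreasing maps of $[0,1]$ onto itself, the weights $\lambda_{p,q}$ are real, and the *outer functions* $g_q$ are bounded and Borel. We call the $\Psi_q$ *Kolmogorov maps*, and $\sum_q\|g_q\|_\infty$ the *size* of the superposition.

The classical inner functions are staircases. They can be taken Lipschitz [6], but finitely many fixed $C^1$ maps cannot represent all continuous functions [11, 22]. This led to approximate versions [2, 7, 13], which retain the plateaus. Freedman [5] singles out the vanishing of derivatives as the essential feature of Kolmogorov's proof.

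Song, Cheng, Toscano and Wang [20] recently removed the exact plateaus. Using Kahane's shifted grids [9], they approximate $\alpha$-Hölder functions $f$ to accuracy $O(N^{-\alpha})$ with $N$ terms, size at most $\|f\|_\infty$, and strictly increasing $C^2$ inner functions. However, their inner functions have slope $O(N^{1-d})$ outside short gaps, because the images of the grid cubes must be kept apart. They emphasize this dependence on $d$, and suggest that it is inherent in passing from $d$ variables to one. Their analysis concerns one construction, which leaves the question: *how flat must the inner functions of an arbitrary superposition of given size and accuracy be?*

The aim of this paper is to answer this question. Write $s=m+\alpha$ with an integer $m\ge0$ and $\alpha\in(0,1]$. Let $\mathcal H^s$ consist of the functions on $\Omega$ whose derivatives of order at most $m$ are bounded by $1$, and whose derivatives of order $m$ are $\alpha$-Hölder with constant $1$. For $0<s<(d-1)/2$, accuracy $\varepsilon\le1/2$ and $B\ge1$, the critical slope is
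$$
\kappa_*=B^2\,\varepsilon^{\frac{d-1}{s}-2}.\tag{1.2}
$$
Our results in this range are as follows.

1. **Flatness is necessary.** There is an $f\in\mathcal H^s$ such that every superposition of size at most $B$ within $\varepsilon$ of $f$, even in $L^1$, has an inner function with slope below $C\kappa_*\log(1/\varepsilon)$ on a set of measure at least $\varepsilon/(dB)$. The number of terms is unrestricted. All weights and functions may depend on $f$, as in a trained two-layer Kolmogorov–Arnold network [15] with monotone first-layer activations. See Theorem 4.1.

2. **The exponent is sharp.** If $\kappa_*\le1$, then $O(B^2\varepsilon^{-2})$ fixed Kolmogorov maps, with $C^2$ inner functions satisfying $c\kappa_*\le\psi'\le C$, approximate all of $\mathcal H^s$ uniformly with size $CB$. The images of the grid cubes overlap heavily. See Theorem 4.2.

3. **It is sharp in the format of [20].** If also $s\le1$, slope $c\kappa_*$ is attained with $\lambda_{p,q}=\lambda_p$, $\psi_{p,q}=\psi_q$ and polynomially many terms. See Theorem 4.3.

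The number $(d-1)/2$ is familiar for ridge functions, that is, for linear inner functions, where it comes from Radon inversion; see [17]. Our lower bound shows that nonlinear inner functions with slopes bounded below do not lower this threshold (Corollary 4.4).

Deducing approximation lower bounds from Rademacher complexity is a known strategy [4], and the complexity of Kolmogorov–Arnold networks has been bounded under regularity assumptions on the layers [23]. The difficulty here is that the outer functions have no modulus of continuity, so an arbitrarily small change of the inner functions can change the superposition completely. Our constructions borrow Kashin's representations [10, 16], their tensorization [8], the resolution of hash collisions by random signs [1], and the use of finite differences to produce polynomials [19].

The paper is organized as follows. Section 2 constructs test functions that correlate weakly with every term whose inner functions are not flat. Section 3 constructs the inner and outer functions. Section 4 proves the main results and ends with some remarks. The constants $c,C>0$ depend only on $d$ and $s$, and may change from line to line.

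## 2. Test functions and their correlation with Kolmogorov maps

### 2.1. Setup

Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$. Let $M\ge2$ and $[M]=\{0,\dots,M-1\}$. For signs $\sigma=(\sigma_j)_{j\in[M]^d}$ put
$$
\Phi_\sigma(\boldsymbol x)=\sum_j\sigma_j\prod_{p=1}^d\phi(Mx_p-j_p).
$$
Then $\|\Phi_\sigma\|_\infty\le1$ and $\|\Phi_\sigma\|_2^2=\beta:=(\int\phi^2)^d$. The derivatives of order $k$ are $O(M^k)$.

Let $R\ge M$ be an integer and let $\Psi=\sum_p\lambda_p\psi_p(x_p)$ be a Kolmogorov map. Set $G_p=\{\psi_p'\ge M/R\}$ and
$$
\Delta_R(\sigma,\Psi)=\sup_{\|g\|_\infty\le1}\Big|\int_{G_1\times\dots\times G_d}\Phi_\sigma\; g\circ\Psi\,d\boldsymbol x\Big| .
$$
For every outer function $g$,
$$
\Big|\int_\Omega\Phi_\sigma\,g\circ\Psi\,d\boldsymbol x\Big|\le\|g\|_\infty\Big(\Delta_R(\sigma,\Psi)+\sum_p\big|\{\psi_p'<M/R\}\big|\Big).\tag{2.1}
$$
By rescaling the argument of $g$, we may assume that some $\lambda_p$ equals $1$ and that all $|\lambda_p|\le1$. (The case of vanishing weights is covered by constant $g$.)

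The inequality $\int_{\psi_p^{-1}(E)}\psi_p'\le|E|$ holds for intervals $E$, hence for Borel sets. Since $M\mathbf 1_{G_p}\le R\psi_p'$, the image of the measure $M\phi(Mx-i)\mathbf 1_{G_p}(x)\,dx$ under $\psi_p$ has a density $\rho_{p,i}$, and
$$
\int\rho_{p,i}\le1,\qquad\sum_i\rho_{p,i}\le R,\qquad \rho_{p,i}=0\ \text{ outside }\ \psi_p\big([\tfrac iM,\tfrac{i+1}M]\big).\tag{2.2}
$$
Changing variables gives
$$
M^d\Delta_R(\sigma,\Psi)=\sup_{\|g\|_\infty\le1}\Big|\sum_j\sigma_jT_j\Big|,\qquad T_j=\int g(\boldsymbol\lambda\cdot\boldsymbol y)\prod_p\rho_{p,j_p}(y_p)\,d\boldsymbol y .\tag{2.3}
$$

We use two standard inequalities for independent uniform signs $\sigma_j$. The first is McDiarmid's [18]: if flipping $\sigma_j$ changes $Z(\sigma)$ by at most $2c_j$, then
$$
\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-t^2\big/2\textstyle\sum_j c_j^2\Big).\tag{2.4}
$$
The second is [21, Theorem 1.5]: if $A_j$ are complex $d_1\times d_2$ matrices with $\|\sum A_jA_j^*\|\le v$ and $\|\sum A_j^*A_j\|\le v$, then
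$$
\mathbb P\Big(\big\|\textstyle\sum_j\sigma_jA_j\big\|\ge t\Big)\le(d_1+d_2)\,e^{-t^2/2v}.\tag{2.5}
$$

**Lemma 2.1.** *Given $R\ge M\ge2$ and Kolmogorov maps $\Psi_1,\dots,\Psi_N$, there are signs $\sigma$ with*
$$
\max_q\Delta_R(\sigma,\Psi_q)\le C\sqrt{(R+\log N)/M^{d}} .
$$

*Proof.* Fix $q$. The image of $\prod_p\rho_{p,j_p}$ under $\boldsymbol y\mapsto\boldsymbol\lambda\cdot\boldsymbol y$ has mass at most $1$. It has a density $\rho_j\le R$, because one weight equals $1$. All $\rho_j$ are supported in one interval of length $d$. By (2.3), $M^d\Delta_R=\|\sum\sigma_j\rho_j\|_1$, and the mean of this quantity is at most $(d\sum_j\|\rho_j\|_2^2)^{1/2}\le(dRM^d)^{1/2}$. Apply (2.4) with $c_j=1$ and take a union bound over $q$. ∎

### 2.2. One test function for all Kolmogorov maps

**Theorem 2.2.** *For every $M\ge2$ there are signs $\sigma$ such that, for all integers $R\ge M$ and all Kolmogorov maps $\Psi$,*
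$$
\Delta_R(\sigma,\Psi)\le C\sqrt{R\log R/M^{d}} .
$$

*Proof.* Take $\sigma$ at random. Since $\sum_{R\ge2}R^{-2}<1$, it suffices to fix $R$ and the position of the weight $1$, say $\lambda_d=1$, and to bound the probability of failure by $R^{-2}/d$. Write $j=(j',i)$ with $j'\in[M]^{d-1}$. Put $\rho_i=\rho_{d,i}$ and $J_i=\psi_d([\frac iM,\frac{i+1}M])$.

*Step 1: sampling the first $d-1$ variables.* Fix $\Psi$ and $g$ with $\|g\|_\infty\le1$. For $p<d$, take independent uniform $u_p,v_p\in[0,1)$ and set
$$
n_{p,k}=\lfloor u_p+kv_p\rfloor,\qquad y_{p,k}=u_p+kv_p-n_{p,k},\qquad 1\le k\le R .
$$
For each $p$ the points $y_{p,k}$ are uniform on $[0,1)$ and pairwise independent. Given these points, assign each $k$ independently to at most one of the sets $S_{p,a}$, $a\in[M]$, choosing $S_{p,a}$ with probability $\rho_{p,a}(y_{p,k})/R$. This is possible by (2.2).

The mean of the measure $\sum_{k\in S_{p,a}}\delta_{y_{p,k}}$ has density $\rho_{p,a}$, and pairwise independence gives $\mathbb E|S_{p,a}|^2\le2$. For $\boldsymbol k=(k_1,\dots,k_{d-1})$ define
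$$
z_{\boldsymbol k}=\sum_{p<d}\lambda_py_{p,k_p},\qquad S_{j'}=\prod_{p<d}S_{p,j_p},\qquad W^2=\sum_{j'}|S_{j'}|^2,
$$
$$
\widetilde T_{j',i}=\sum_{\boldsymbol k\in S_{j'}}\int g(y+z_{\boldsymbol k})\rho_i(y)\,dy .
$$
Averaging over the sampling gives $\mathbb E\widetilde T_j=T_j$ and $\mathbb EW^2\le(2M)^{d-1}$. By (2.3), it therefore suffices to show that, outside a set of $\sigma$ of probability $R^{-2}/d$,
$$
\Big|\sum_j\sigma_j\widetilde T_j\Big|\le CW\sqrt{MR\log R}\tag{2.6}
$$
holds for all $\Psi$, all $g$ and all outcomes of the sampling. We may assume $W\ge1$, since otherwise $\widetilde T=0$.

*Step 2: reduction to finitely many types.* Let $I_b=[\frac bR,\frac{b+1}R]$ for $b\in[R]$. The *type* of an array $\widetilde T$ consists of the following data:

- the sets $S_{p,a}$, and the integers $n_{p,k}$ and $m_{p,k}=\lfloor R\lambda_py_{p,k}\rfloor$;
- the integer intervals $E_i=\{b:I_b\cap J_i\ne\emptyset\}$;
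- the numbers $\gamma_i$ obtained by rounding $\min(1,R|J_i|)$ up to a multiple of $1/M$.

There are at most $R^{CR}$ types, and the type determines $W$. We record that
$$
\|\rho_i\|_2^2\le R\gamma_i,\qquad\sum_{i:\,b\in E_i}\gamma_i\le4\quad\text{for each }b.\tag{2.7}
$$
The first bound follows from (2.2). For the second, recall that the $J_i$ have disjoint interiors. At most two of them meet $I_b$ without lying in it, those lying in it contribute at most $1$ before rounding, and rounding adds at most $1$.

For a type $\tau$, let $Z_\tau(\sigma)$ be the supremum of the left side of (2.6) over all arrays of that type. We have $|\widetilde T_{j',i}|\le|S_{j'}|$, so (2.4) applies with $\sum c_j^2=MW^2$. After a union bound over the types, (2.6) reduces to
$$
\mathbb EZ_\tau\le CW\sqrt{MR\log R}.\tag{2.8}
$$

*Step 3: removing the outer function and the weights.* Fix $\tau$ and an array of this type. Put
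$$
U_i(y)=\sum_{j'}\sigma_{j',i}\sum_{\boldsymbol k\in S_{j'}}g(y+z_{\boldsymbol k}).
$$
By (2.7) and the Cauchy–Schwarz inequality,
$$
\Big|\sum_j\sigma_j\widetilde T_j\Big|^2=\Big|\sum_i\int\rho_iU_i\Big|^2\le MR\sum_i\gamma_i\sum_{b\in E_i}\int_{I_b}|U_i|^2 .\tag{2.9}
$$

Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$. For an integer $\ell$ with $|\ell|\le dR$, let $g_\ell$ be the function of period $d/R$ that agrees with $g$ on $[\frac\ell R,\frac{\ell+d}R)$. Expand it as
$$
g_\ell(t)=\sum_{\nu\in\mathbb Z}a_\ell(\nu)\,\mathrm e(\nu Rt/d),\qquad\sum_\nu|a_\ell(\nu)|^2\le1 .
$$
Put $m_{\boldsymbol k}=\sum_{p<d}m_{p,k_p}$. For $y\in I_b$ we have $g(y+z_{\boldsymbol k})=g_{b+m_{\boldsymbol k}}(y+z_{\boldsymbol k})$. Substitute this into $U_i$, enlarge $I_b$ to a full period, and apply Parseval's identity:
$$
\int_{I_b}|U_i|^2\le\frac dR\sum_\nu\Big|\sum_{j'}\sigma_{j',i}\sum_{\boldsymbol k\in S_{j'}}\mathrm e(\nu Rz_{\boldsymbol k}/d)\,a_{b+m_{\boldsymbol k}}(\nu)\Big|^2 .\tag{2.10}
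$$
The sample points were taken from progressions modulo $1$. Hence, up to a unimodular factor independent of $\boldsymbol k$, the phase $\mathrm e(\nu Rz_{\boldsymbol k}/d)$ equals
$$
\chi_\theta(\boldsymbol k)=\mathrm e\Big(\sum_{p<d}\big(\theta_pk_p+\theta_p'n_{p,k_p}\big)\Big)
$$
for some $\theta\in[0,1]^{2d-2}$ that depends on $\nu$, but not on $i$ or $b$.

Define operators $D_{j'}(\theta):\mathbb C^{2dR+1}\to\mathbb C^{R}$ and $\Pi_i:\mathbb C^R\to\mathbb C^{M\times R}$ by
$$
(D_{j'}a)_b=\sum_{\boldsymbol k\in S_{j'}}\chi_\theta(\boldsymbol k)\,a_{b+m_{\boldsymbol k}},\qquad(\Pi_iu)_{i',b}=\sqrt{\gamma_i}\;\mathbf 1_{\{i'=i,\ b\in E_i\}}\,u_b .
$$
The random matrix
$$
X(\theta)=\sum_{j',i}\sigma_{j',i}\,\Pi_iD_{j'}(\theta)
$$
depends only on $\tau$, $\sigma$ and $\theta$. By (2.10), the double sum in (2.9) is at most
$$
\frac dR\,\sup_\theta\|X(\theta)\|^2\sum_{\ell,\nu}|a_\ell(\nu)|^2\le3d^2\sup_\theta\|X(\theta)\|^2 .
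$$
Consequently
$$
Z_\tau\le C\sqrt{MR}\,\sup_\theta\|X(\theta)\|.\tag{2.11}
$$

*Step 4: the norm of $X$.* We have $\|D_{j'}\|\le|S_{j'}|$. The $\Pi_i$ are contractions with mutually orthogonal ranges, and $\|\sum_i\Pi_i^*\Pi_i\|\le4$ by (2.7). For $A_{j',i}=\Pi_iD_{j'}$ this gives
$$
\Big\|\sum_jA_jA_j^*\Big\|\le W^2,\qquad\Big\|\sum_jA_j^*A_j\Big\|\le4W^2 .
$$
By (2.5), $\mathbb P(\|X(\theta)\|\ge t)\le CR^2e^{-t^2/8W^2}$ for each $\theta$.

Since $\sum_{j'}|S_{j'}|\le R^{d-1}$ and $0\le k,n_{p,k}\le R$, the map $\theta\mapsto X(\theta)$ is $CR^{d+1}$-Lipschitz. So $\sup_\theta\|X(\theta)\|$ exceeds the maximum over a fixed net of $R^C$ points by at most $1\le W$. It follows that $\mathbb E\sup_\theta\|X(\theta)\|\le CW\sqrt{\log R}$. With (2.11), this proves (2.8). ∎

## 3. Construction of inner and outer functions

The constructions let many grid cubes share the same image, which leaves room for larger slopes. Sign patterns that vary from term to term then tell these cubes apart.

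### 3.1. Staircases and sign patterns

Let $a(0)<\dots<a(M)$ be integers and $0<\eta,\vartheta<1$. Choose a smooth nondecreasing $S$ that equals $0$ on $(-\infty,\vartheta]$ and $1$ on $[1,\infty)$. The smooth *staircase*
$$
H_a(t)=a(0)+\eta t+\sum_{i=0}^{M-1}\big(a(i+1)-a(i)-\eta\big)S(t-i)
$$
satisfies
$$
H_a'\ge\eta,\qquad H_a(t)=a(i)+\eta(t-i)\quad\text{on }[i,i+\vartheta],\quad0\le i\le M.\tag{3.1}
$$

The next lemma is a standard form of Kashin's theorem [10, 16]. We include the short proof.

**Lemma 3.1.** *For every $K\ge1$ there are $K'=256K$ vectors $\xi^1,\dots,\xi^{K'}\in\{\pm1\}^K$ such that every $v\in\mathbb R^K$ can be written as $\sum_q\gamma_q\xi^q$ with $|\gamma_q|\le K^{-1/2}\|v\|_\infty$.*

*Proof.* Take the $\xi^q$ independent and uniform. Khintchine's inequality gives $\mathbb E|\langle\xi^q,\mu\rangle|\ge3^{-1/2}\|\mu\|_2$. By symmetrization and contraction [14, Lemma 6.3 and Theorem 4.12],
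$$
\mathbb E\sup_{\|\mu\|_2\le1}\Big|\frac1{K'}\sum_q|\langle\xi^q,\mu\rangle|-\mathbb E|\langle\xi^1,\mu\rangle|\Big|\le4\sqrt{K/K'}=\frac14 .
$$
So for some choice of the vectors,
$$
\sum_q|\langle\xi^q,\mu\rangle|\ge\tfrac14K'\|\mu\|_2\ge\sqrt K\,\|\mu\|_1\qquad\text{for all }\mu .
$$
The left side is the support function of $\{\sum\gamma_q\xi^q:|\gamma_q|\le1\}$. This set therefore contains $[-\sqrt K,\sqrt K]^K$. ∎

### 3.2. Exact representation of splines

Fix an integer $r\ge\max(4,s+1)$. Let $\varphi\in C^2$ be the cardinal B-spline of order $r$, supported on $[0,r]$. A *spline of mesh $1/M$* is a function on $\Omega$ of the form
$$
u(\boldsymbol x)=\sum_{-r<j_1,\dots,j_d<M}c_j\prod_p\varphi(Mx_p-j_p).
$$

**Lemma 3.2.** *Let $1\le K\le M$ be integers. There are at most $CK^{d-1}$ Kolmogorov maps, with $C^2$ inner functions satisfying*
$$
c(K/M)^{d-1}\le\psi'\le C,\qquad|\psi''|\le CM,\tag{3.2}
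$$
*such that every spline $u$ of mesh $1/M$ equals $\sum_qg_q\circ\Psi_q$ on $\Omega$, with smooth $g_q$ satisfying $\|g_q\|_\infty\le CK^{-(d-1)/2}\max_j|c_j|$.*

*Proof.* Split the indices $j$ into their $(r+1)^d$ residue classes modulo $r+1$. It suffices to treat one class. After reindexing and adding zero coefficients,
$$
u=\sum_{j\in\{0,\dots,M\}^d}c_j\prod_pb(t_p-j_p),\qquad t_p=\frac{Mx_p+e_p}{r+1}\in[0,M].
$$
Here $0\le e_p\le r$, and $b(t)=\varphi((r+1)t)$ is supported on $[0,\vartheta]$ with $\vartheta=r/(r+1)$.

*Addresses.* Let $Q=\lfloor M/K\rfloor+1$ and $P=Q^{d-1}\le(2M/K)^{d-1}$. Define
$$
a_p(i)=Pi+Q^{p-1}\lfloor i/K\rfloor\quad(p<d),\qquad a_d(i)=Pi,\qquad n(j)=\sum_pa_p(j_p).
$$
The increments of each $a_p$ lie in $[P,2P]$. The integer $n(j)$ determines $\sum_pj_p$ and the numbers $\lfloor j_p/K\rfloor$, $p<d$. So $j$ is determined by $n(j)$ together with the residues of $j_1,\dots,j_{d-1}$ modulo $K$.

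For each fixed value of $n(j)$, regard $c_j$ as an array indexed by these residues, filling any missing entries with zeros. Apply Lemma 3.1 in each of its $d-1$ indices in turn. With $\boldsymbol q$ ranging over $\{1,\dots,K'\}^{d-1}$, we obtain
$$
c_j=\sum_{\boldsymbol q}\gamma_{\boldsymbol q}(n(j))\prod_{p<d}\xi^{q_p}_{j_p\bmod K},\qquad|\gamma_{\boldsymbol q}|\le K^{-(d-1)/2}\max_j|c_j|.\tag{3.3}
$$

*Inner functions.* Put $\eta=1/(4d)$ and $\delta=\eta/(2\|b'\|_\infty)$. Define
$$
w_{p,\boldsymbol q}(t)=\sum_i\xi^{q_p}_{i\bmod K}\,b(t-i)\quad(p<d),\qquad w_{d,\boldsymbol q}(t)=\sum_ib(t-i).
$$
Then $|\delta w|\le\eta/2$ and $|\delta w'|\le\eta/2$ for each of these functions $w$. For $\omega\in\{0,1\}^d$ let
$$
\Psi_{\boldsymbol q,\omega}(\boldsymbol x)=\sum_p\big(H_{a_p}+\omega_p\,\delta\,w_{p,\boldsymbol q}\big)(t_p).
$$
Each summand $h$ satisfies $\eta/2\le h'\le CP$ and $|h''|\le CP$, and it increases by at least $P$ between consecutive integers.

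The mean of $h'$ over the range of $t_p$ lies between $cP$ and $CP$. The lower bound is clear if this range has length at least $2$. Otherwise $M<2(r+1)$, so $P\le C$ and it follows from $h'\ge\eta/2$. Normalizing $x_p\mapsto h(t_p)$ affinely so that it maps $[0,1]$ onto itself therefore gives (3.2). The normalizing factors become the weights, and the additive constants are absorbed into the outer functions.

*Outer functions.* Choose $\Theta\in C_c^\infty(-\frac12,\frac12)$ with $\Theta(t)=t^d/(d!\,\delta^d)$ on $[-\frac38,\frac38]$. Put
$$
g_{\boldsymbol q}(t)=\sum_n\gamma_{\boldsymbol q}(n)\,\Theta(t-n),\qquad V_{\boldsymbol q}=\sum_{\omega\in\{0,1\}^d}(-1)^{d-|\omega|}\,g_{\boldsymbol q}\circ\Psi_{\boldsymbol q,\omega}.
$$
We claim that $u=\sum_{\boldsymbol q}V_{\boldsymbol q}$.

Suppose first that some $t_p$ lies in none of the intervals $[i,i+\vartheta]$. Then $u=0$ and $w_{p,\boldsymbol q}(t_p)=0$, so the terms of $V_{\boldsymbol q}$ cancel in pairs.

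Otherwise $t_p\in[j_p,j_p+\vartheta]$ for some $j$ and all $p$. By (3.1), $\Psi_{\boldsymbol q,\omega}-n(j)\in[-\frac18,\frac38]$ for all $\omega$. So $V_{\boldsymbol q}$ is a mixed difference of order $d$, with steps $\delta w_{p,\boldsymbol q}(t_p)$, of a polynomial of degree $d$. Thus
$$
V_{\boldsymbol q}=\gamma_{\boldsymbol q}(n(j))\prod_{p=1}^dw_{p,\boldsymbol q}(t_p).
$$
Summing over $\boldsymbol q$ and using (3.3) proves the claim. The bounds on the number of terms and on the outer functions are immediate. ∎

### 3.3. The same inner function in every variable

The format of [20] requires a different choice of addresses. Put $D=2^d$, $\Lambda=D^d$ and $\lambda_p=D^{p-1}$.

**Lemma 3.3.** *Let $M\ge1$ and let $P$ be a power of two. There is a list $\mathcal A$ of at most $(CMP)^{8d}$ increasing maps $a:\{0,\dots,M\}\to\{0,\dots,CMP\}$ with the following property. For every array $v$ on $\{0,\dots,M\}^d$ there are functions $\gamma_a:\mathbb Z\to\mathbb R$ such that*
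$$
v_j=\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\gamma_a\Big(\sum_p\lambda_pa(j_p)\Big),\qquad|\gamma_a|\le C\Big(1+\frac{M^{d-1}}P\Big)^{1/2}\|v\|_\infty .
$$

*Proof.* Let $(\pi(i))_{0\le i\le M}$ be uniform on $[P]$ and $4d$-wise independent. Independently, let $(\zeta(i))_{0\le i\le M}$ be uniform on $[D]$ and $4d$-wise independent. Random polynomials of degree less than $4d$ over a field of characteristic two realize these variables on a uniform sample space with at most $(CMP)^{8d}$ points. Let $\mathcal A$ list the resulting maps
$$
a(i)=\Lambda^2Pi+\Lambda\pi(i)+\zeta(i).
$$
The integer $n(j)=\sum_p\lambda_pa(j_p)$ determines $\sum_p\lambda_pj_p$, $\sum_p\lambda_p\pi(j_p)$ and each $\zeta(j_p)$.

Let $A(j)$ be the class of indices that give the same values of the first two sums as $j$. At most $(M+1)^{d-1}$ indices share the first sum. For two distinct indices, the difference of the second sums involves some $\pi(i)$ with a nonzero coefficient, since the $\lambda_p$ have distinct subset sums. That difference vanishes with probability at most $1/P$. Hence
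$$
\mathbb E|A(j)|\le V:=1+(M+1)^{d-1}/P .
$$

Let $\xi_p(i)=\pm1$ encode the $p$-th binary digit of $\zeta(i)$. For an array $\mu$ and a class $A$, put $X_A=\sum_{j\in A}\mu_j\prod_p\xi_p(j_p)$. Condition on $\pi$. The second and fourth moments of $X_A$ are the same as for independent signs, so
$$
\mathbb EX_A^2=\sum_{j\in A}\mu_j^2,\qquad\mathbb EX_A^4\le3^d(\mathbb EX_A^2)^2 .
$$
The second bound follows by applying Khintchine's and Minkowski's inequalities in each variable. By Hölder's inequality,
$$
\mathbb E|X_A|\ge3^{-d/2}\Big(\sum_{j\in A}\mu_j^2\Big)^{1/2}\ge3^{-d/2}|A|^{-1/2}\sum_{j\in A}|\mu_j| .
$$
Both $A(j)$ and $\prod_p\xi_p(j_p)$ are determined by $n(j)$. Averaging also over $\pi$ and using Jensen's inequality, we get
$$
\mathbb E\sum_n\Big|\sum_{j:\,n(j)=n}\mu_j\Big|\ge\mathbb E\sum_A|X_A|\ge(3^dV)^{-1/2}\|\mu\|_1 .
$$
The left side is the support function of the compact convex set of arrays that can be represented with $|\gamma_a|\le1$. This set therefore contains the cube of radius $(3^dV)^{-1/2}$. ∎

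## 4. Main results and discussion

### 4.1. The lower bound

**Theorem 4.1.** *Let $0<s<(d-1)/2$ and $0<\varepsilon\le1/2$, and define $\kappa_*$ by (1.2).*

(i) *There is an $f\in\mathcal H^s$ with the following property. For every $B\ge1$, every superposition $F$ of size at most $B$ with $\|f-F\|_{L^1}\le\varepsilon$ has an inner function $\psi$ such that*
$$
\big|\{x\in[0,1]:\psi'(x)<C\kappa_*\log(1/\varepsilon)\}\big|\ge\frac{\varepsilon}{dB}.\tag{4.1}
$$
*If $s$ is not an integer, one $f$ serves for all $\varepsilon$.*

(ii) *Let $B\ge1$, and let $\Psi_1,\dots,\Psi_N$ be fixed Kolmogorov maps with $\log N\le\varepsilon^{-1/s}$. Suppose that every $f\in\mathcal H^s$ is within $\varepsilon$ in $L^1$ of a superposition of size at most $B$ built on these maps. Then one of their inner functions satisfies (4.1) without the logarithm.*

*Proof.* (i) Fix an integer $b\ge2$ with $\sum_{k\ge1}b^{-ks}\le\beta/2$. For $M=b^\ell$, $\ell\ge1$, let $\Phi_\ell$ be the test function given by Theorem 2.2. If $c_1$ is small, then $c_1M^{-s}\Phi_\ell\in\mathcal H^s$, and this function $f$ satisfies
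$$
\langle f,\Phi_\ell\rangle\ge c_0M^{-s},\qquad c_0=c_1\beta/2.\tag{4.2}
$$

If $s$ is not an integer, a single $f$ satisfies (4.2) for all $\ell$. To see this, replace each $\Phi_\ell$ in turn by $\pm\Phi_\ell$ so that $\langle\Phi_\ell,\sum_{k<\ell}b^{-ks}\Phi_k\rangle\ge0$, and put $f=c_1\sum_\ell b^{-\ell s}\Phi_\ell$. The choice of $b$ gives (4.2). For small $c_1$ we have $f\in\mathcal H^s$, because $\sum_\ell b^{-\ell\alpha}\min(1,b^\ell t)\le Ct^\alpha$ when $0<\alpha<1$.

Put $\kappa=A\kappa_*\log(1/\varepsilon)$, where $A$ is a large constant. If $\kappa\ge2$, then $\int\psi'\le1$ gives $|\{\psi'<\kappa\}|\ge1/2$ for every inner function, and we are done. So assume $\kappa<2$. Since $B\ge1$ and $A$ is large, this forces $\varepsilon$ to be small.

Let $M=b^\ell\ge2$ be the largest power of $b$ with $c_0M^{-s}\ge4\varepsilon$, and take $f$ as in (4.2). Then $M\asymp\varepsilon^{-1/s}$. Let $R=\lceil2M/\kappa\rceil$, so that
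$$
M\le R\le3M/\kappa,\qquad M/R<\kappa,\qquad\log R\le C\log(1/\varepsilon).
$$
By Theorem 2.2, every Kolmogorov map satisfies
$$
B^2\Delta_R^2\le\frac{CB^2\log(1/\varepsilon)}{\kappa M^{d-1}}\le\frac{C\varepsilon^2}{A}\le\varepsilon^2
$$
once $A$ is large enough. Now (4.2) and (2.1) give
$$
3\varepsilon\le\langle F,\Phi_\ell\rangle\le\varepsilon+dB\max_{p,q}\big|\{\psi_{p,q}'<\kappa\}\big|,
$$
which proves (4.1).

(ii) Repeat the argument with $\kappa=A\kappa_*$. After fixing $M$ and $R$, choose $\sigma$ by Lemma 2.1 and take $f=c_1M^{-s}\Phi_\sigma$. Since $\log N\le CM\le CR$, we have $\Delta_R^2\le CR/M^d$ for each $\Psi_q$, and no logarithm appears. ∎

### 4.2. Matching constructions

**Theorem 4.2.** *Let $0<s<(d-1)/2$, $0<\varepsilon\le1/2$ and $1\le n\le\varepsilon^{-(d-1)/s}$. There are at most $Cn$ Kolmogorov maps, with $C^2$ inner functions satisfying*
$$
c\,n\,\varepsilon^{(d-1)/s}\le\psi'\le C,\qquad|\psi''|\le C\varepsilon^{-1/s},
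$$
*such that every $f\in\mathcal H^s$ is uniformly within $\varepsilon$ of a superposition built on them, with smooth outer functions and size at most $C(1+\varepsilon\sqrt n)$.*

*In particular, if $B\ge1$ and $\kappa_*\le1$, the choice $n=(B/\varepsilon)^2$ gives slopes at least $c\kappa_*$ and size at most $CB$.*

*Proof.* We use three standard facts about splines; see [3]. The spaces of splines of mesh $2^{-\ell}$ are nested. The coefficients of a spline $u$ are bounded by $C\|u\|_\infty$. Each $f\in\mathcal H^s$ has spline approximants $f_\ell$ of mesh $2^{-\ell}$ with $\|f-f_\ell\|_\infty\le C_02^{-\ell s}$, where we take $C_0\ge1$.

Let $L$ be minimal with $C_02^{-Ls}\le\varepsilon$. Choose $0\le L_0\le L$ so that $K=2^{L-L_0}$ satisfies $K^{d-1}\le n<(2K)^{d-1}$. Write
$$
f_L=f_{L_0}+\sum_{\ell=L_0+1}^L(f_\ell-f_{\ell-1}).
$$
Apply Lemma 3.2 to the summand of level $\ell$, $L_0\le\ell\le L$, with parameters $2^\ell$ and $2^{\ell-L_0}$ in place of $M$ and $K$.

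All slopes are at least $c2^{-L_0(d-1)}\ge cn\varepsilon^{(d-1)/s}$, and (3.2) gives the upper bounds on the derivatives. The number of terms is at most $C\sum_\ell2^{(\ell-L_0)(d-1)}\le Cn$. Since $s<(d-1)/2$, the size is at most
$$
C+C\sum_{\ell=L_0+1}^L2^{(\ell-L_0)(d-1)/2}\,2^{-\ell s}\le C+CK^{(d-1)/2}2^{-Ls}\le C(1+\varepsilon\sqrt n).\qquad∎
$$

**Theorem 4.3.** *Let $0<s\le1$, $s<(d-1)/2$, $0<\varepsilon\le1/2$, $B\ge1$ and $\kappa_*\le1$. Put $\lambda_p=2^{d(p-1)}$. There are smooth inner functions $\psi_1,\dots,\psi_N$, with $N\le C\varepsilon^{-C}$ and $\psi_q'\ge c\kappa_*$, such that every $f\in\mathcal H^s$ satisfies*
$$
\Big\|f-\sum_{q=1}^Ng_q\Big(\sum_{p=1}^d\lambda_p\psi_q(x_p)\Big)\Big\|_\infty\le\varepsilon
$$
*for some smooth $g_q$ with $\sum_q\|g_q\|_\infty\le CB$.*

*Proof.* It suffices to obtain error $C\varepsilon$, since replacing $\varepsilon$ by $\varepsilon/C$ changes $\kappa_*$ only by a constant factor. We average over shifted grids, as in [9, 20].

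Choose $L$ with $2^{-Ls}\asymp\varepsilon$, and a power of two $P\asymp1/\kappa_*$. Put $T=\lceil B/\varepsilon\rceil$, $\eta=1/(4\Lambda)$ and $\vartheta=1-2^{-L}/(3T)$. The shifts are $\tau=k2^{-L}/T$ with $k\in[T]$.

Fix $\tau$. For $0\le\ell\le L$, the cells of level $\ell$ are the subsets of $\Omega$ on which $j=(\lfloor2^\ell(x_p+\tau)\rfloor)_p$ is constant. Let $f_\ell$ be a step function that equals, on each cell, some value of $f$ in that cell, and put $f_{-1}=0$. Then $f_\ell-f_{\ell-1}$ is given by an array of norm at most $C2^{-\ell s}$. Apply Lemma 3.3 to this array with $M=2^\ell$.

For each $a\in\mathcal A$, take the inner function obtained by normalizing $x\mapsto H_a(M(x+\tau))$. Before normalization its derivative is at least $\eta M$ and its total increase is at most $CMP$. So its slope is at least $c/P\ge c\kappa_*$.

Take a smooth outer function that equals $\gamma_a(n)/|\mathcal A|$ on $[n,n+\frac14]$ for each integer $n$, without increasing the sup norm. Compose it with $\sum_p\lambda_pH_a(M(x_p+\tau))$, and sum over $a$ and $\ell$. This gives a superposition $F_\tau$ of the required form, of size at most
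$$
C\sum_{\ell=0}^L2^{-\ell s}\big(1+2^{\ell(d-1)/2}P^{-1/2}\big)\le C+C\varepsilon^{1-\frac{d-1}{2s}}\kappa_*^{1/2}\le CB .
$$

By (3.1), $F_\tau(\boldsymbol x)=f_L(\boldsymbol x)$ unless some $x_p+\tau$ lies within $1-\vartheta$ of $2^{-L}\mathbb Z$. For a given $\boldsymbol x$, this exception occurs for at most $d$ shifts. The mean of the $F_\tau$ therefore has size at most $CB$, and its error is at most
$$
C2^{-Ls}+\frac dT(1+CB)\le C\varepsilon .
$$
Finally, $1\le B$ and $\kappa_*\le1$ imply $B,P\le C\varepsilon^{-C}$, so the number of terms is at most $C\varepsilon^{-C}$. ∎

**Corollary 4.4.** *Consider representations $f=\sum_{q=1}^\infty g_q\circ\Psi_q$ in which $\sum_q\|g_q\|_\infty<\infty$ and the slopes of all inner functions have a common positive lower bound almost everywhere. If $s>(d-1)/2$, every $f\in\mathcal H^s$ has such a representation. If $s<(d-1)/2$, some $f\in\mathcal H^s$ has none, even with maps that depend on $f$.*

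*Proof.* For the first claim, apply Lemma 3.2 with $K=M=2^\ell$ to the spline series $f=f_0+\sum_{\ell\ge1}(f_\ell-f_{\ell-1})$. The slopes are at least $c$, and the size is at most $C\sum_\ell2^{\ell((d-1)/2-s)}<\infty$.

For the second, we may increase $s$ slightly and assume that it is not an integer. Take the single $f$ of Theorem 4.1(i). The partial sums of a representation have bounded size and converge uniformly to $f$. But $\kappa_*\log(1/\varepsilon)\to0$ as $\varepsilon\to0$, which contradicts (4.1). ∎

We add three remarks on the relation to [20].

- **The slope.** Take $s=\alpha<(d-1)/2$, $\varepsilon=N^{-\alpha}$ and bounded size. Then $\kappa_*\asymp N^{2\alpha}\cdot N^{1-d}$. So the flatness observed in [20] is unavoidable, with the same linear growth of the exponent in $d$, but the exponent can be lowered by exactly $2\alpha$. For $\alpha\le1/2$, Theorem 4.2 achieves this in the form (1.1) with $O(N)$ terms.

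- **The other derivative bounds.** At this accuracy, Theorem 4.2 has $\psi'=O(1)$ and $\psi''=O(N)$. The corresponding bounds in [20] are $O(N)$ and $O(N^3)$.

- **Partial reduction of dimension.** The authors of [20] expect less flatness to be needed if the dimension is reduced only to some $k>1$. Suppose that the outer functions receive $k-1$ fixed variables unchanged, together with a Kolmogorov map of the remaining $d'=d-k+1\ge2$ variables. Then Theorems 4.1 and 4.2 and Corollary 4.4 hold with $d'$ in place of $d$. For the lower bound, take $f$ independent of the unchanged variables and restrict to a suitable slice. For the upper bound, apply Lemma 3.2 for each spline index in those variables, and multiply the outer functions by the corresponding B-splines, which form a partition of unity. In particular, for $k=d-1$ the smoothness threshold is $1/2$ in every dimension.

### 4.3. Concluding remarks

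For superpositions of given size and $s<(d-1)/2$, the results above determine how the attainable slope depends on the accuracy, the smoothness and the dimension. The lower bound uses the size in an essential way, and we make no claim about superpositions of unrestricted size. Our constants grow at least exponentially with $d$. The outer functions are obtained by convex duality, so they are less explicit than the interpolants of [20].

Three questions remain open. We do not know whether the logarithm in Theorem 4.1(i) is necessary, what happens at $s=(d-1)/2$, or whether slope of order $\kappa_*$ can be reached with substantially fewer than $(B/\varepsilon)^2$ terms.

## References

1. M. Charikar, K. Chen and M. Farach-Colton, Finding frequent items in data streams, *Theoret. Comput. Sci.* 312 (2004), 3–15.
2. R. Demb and D. Sprecher, A note on computing with Kolmogorov superpositions without iterations, *Neural Netw.* 144 (2021), 438–442.
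3. R. A. DeVore and V. A. Popov, Interpolation of Besov spaces, *Trans. Amer. Math. Soc.* 305 (1988), 397–414.
4. W. E and S. Wojtowytsch, Kolmogorov width decay and poor approximators in machine learning: shallow neural networks, random feature models and neural tangent kernels, *Res. Math. Sci.* 8 (2021).
5. M. H. Freedman, The proof of Kolmogorov–Arnold may illuminate neural network learning, arXiv:2410.08451.
6. B. L. Fridman, An improvement in the smoothness of the functions in A. N. Kolmogorov's theorem on superpositions, *Dokl. Akad. Nauk SSSR* 177 (1967), 1019–1022.
7. B. Igelnik and N. Parikh, Kolmogorov's spline network, *IEEE Trans. Neural Netw.* 14 (2003), 725–733.
8. P. Indyk and S. Szarek, Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction, arXiv:1001.0041.
9. J.-P. Kahane, Sur le théorème de superposition de Kolmogorov, *J. Approx. Theory* 13 (1975), 229–234.
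10. B. S. Kashin, The widths of certain finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977), 334–351.
11. R. Kaufman, Linear superposition of smooth functions, *Proc. Amer. Math. Soc.* 46 (1974), 360–362.
12. A. N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, *Dokl. Akad. Nauk SSSR* 114 (1957), 953–956.
13. V. Kůrková, Kolmogorov's theorem and multilayer neural networks, *Neural Netw.* 5 (1992), 501–506.
14. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
15. Z. Liu et al., KAN: Kolmogorov–Arnold networks, arXiv:2404.19756.
16. Yu. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, arXiv:math/0611343.
17. T. Mao, J. W. Siegel and J. Xu, Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform, arXiv:2408.10996.
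18. C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics 1989*, Cambridge Univ. Press, 148–188.
19. H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, *Neural Comput.* 8 (1996), 164–177.
20. L. Song, Z. Cheng, J. D. Toscano and L.-L. Wang, Explicit construction of approximate Kolmogorov superpositions with $C^2$-smoothness, arXiv:2508.04392.
21. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012), 389–434.
22. A. G. Vitushkin and G. M. Henkin, Linear superpositions of functions, *Russian Math. Surveys* 22 (1967), 77–125.
23. X. Zhang and H. Zhou, Generalization bounds and model complexity for Kolmogorov–Arnold networks, arXiv:2410.08026.
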